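# How Many Hidden States Does Perturb-and-MAP Need on a Boltzmann Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Boltzmann Tree turns the cliques of a junction tree into hidden units and generates data by Perturb-and-MAP. For $n$ binary variables of tree-width $w$, hidden units with $2^{w+1}$ states suffice to *represent* every distribution. We ask how many states are needed to *sample* it by adding weight-independent noise and maximizing once. For total variation error $\epsilon\le 1/32$, the worst-case answer is

$$2^{\Theta(\min\{n,\ \sqrt{nw/\epsilon}\})}.$$

The upper bound holds for every graph and uses independent Gumbel noise on cloned separator states. The lower bound holds for all $w\ge4\log_2 n$, for every shape of the tree and every joint law of the noise. At tree-width three and fixed error, $2^{\Omega(n^{1/3})}$ states are still necessary. The surplus hidden states are essential, since noise on the cliques of a plain junction tree requires $2^{\Omega(n)}$ states.

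**Keywords:** Deep Boltzmann Tree · Perturb-and-MAP · Tree-Width · Lower Bounds

## 1 Introduction

A generative model has to represent a distribution and to draw samples from it. Piatkowski [11] solves the first task with the Deep Boltzmann Tree (DBT), whose hidden units store the configurations of the cliques and separators of a junction tree. For the second task, that work uses Perturb-and-MAP [10], which adds noise to the weights and returns the most probable state. Its theory shows how many hidden states suffice for representation. We ask how many the sampler needs.

Of course, a tree can be sampled exactly by sum-product messages followed by ancestral sampling. The appeal of Perturb-and-MAP is that its noise is drawn without looking at the weights, and everything else is one optimization. The same feature underlies Follow the Perturbed Leader [7]. The DBT offers such samplers an additional resource: a hidden unit may have more states than its clique has configurations, and the surplus can shape the noise while maximization stays on a tree.

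Independent Gumbel noise on all $2^n$ configurations gives exact samples, and Papandreou and Yuille [10] propose low-order noise as an approximation. Such noise also bounds the partition function [5]. Closest to our question, Hazan, Maji and Jaakkola [6] give an unbiased sampler that makes many MAP calls, and an approximate one-call method for trees. The latter replicates variables and averages their potentials, so it alters the score as well as adding noise. We know of no earlier bounds on the number of hidden states beyond the trivial ones.

Our construction borrows from statistical physics. Brunet and Derrida [1], and later Comets, Quastel and Ramírez [2], analyze maxima over paths with Gumbel weights through the variable that we call $W$ below. An observation of Comets, recorded by Corwin [3], equates such a maximum in law with a polymer free energy. Theorem 2 carries their computation over to junction trees.

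We make three contributions.

- We give a sampler with $2^{O(\sqrt{nw/\epsilon})}$ states whose Kullback-Leibler and total variation errors are at most $\epsilon$ for all weights (Theorem 3).
- We prove that this exponent is optimal up to an absolute constant, jointly in $n$, $w$ and $\epsilon$, once $w\ge4\log_2n$. We also prove a superpolynomial lower bound at tree-width three (Theorem 4).
- We show that noise without surplus hidden states needs cliques of linear size (Theorem 5).

## 2 Notation and Background

We write $[q]=\{1,\dots,q\}$, and $\log$ is the natural logarithm. A Gumbel variable is $-\log\tau$, where $\tau$ is exponential with mean one.

### 2.1 Graphical Models

Let $G$ be a graph on $n$ binary visible units. A *score on $G$* is a function $\theta:\{0,1\}^n\to\mathbb R$ that is a sum of terms, each depending on one clique. It defines the distribution $\mathbb P_\theta(x)\propto e^{\theta(x)}$.

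A *junction tree* is a tree of vertex sets, called bags, such that each clique lies in some bag and the bags containing any given vertex form a subtree. Bags need not be maximal. Each edge carries a *separator*, the intersection of its two bags. The tree-width of $G$ is the least possible size of the largest bag, minus one.

### 2.2 Perturb-and-MAP on Boltzmann Trees

A *Boltzmann tree* $T$ is a tree in which the visible units are leaves and all other vertices are hidden units. A function $F:\{0,1\}^n\to\mathbb R$ *has $q$ states on $T$* if

$$F(x)=\max_h\sum_{e\in E(T)}\psi_e(x,h).$$

Here each hidden unit ranges over $[q]$, and each weight $\psi_e\in\mathbb R\cup\{-\infty\}$ depends only on the states of the endpoints of $e$. Such a function can be maximized in time $O(|E(T)|\,q^2)$.

**Definition 1 (Tree Sampler).** *A random function $\gamma:\{0,1\}^n\to\mathbb R$ is an $(\epsilon,q)$-sampler for $G$ if there is a Boltzmann tree $T$ such that, for every score $\theta$ on $G$:*

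1. *every outcome of $\theta+\gamma$ has $q$ states on $T$;*
2. *the law of $\arg\max(\theta+\gamma)$ is within total variation distance $\epsilon$ of $\mathbb P_\theta$.*

*Any tie-breaking rule may be used. The least such $q$ is denoted by $q^*(G,\epsilon)$.*

The definition covers arbitrary, possibly dependent, noise on the edge weights of a DBT whose consistency constraints are hard, as in the limit used in [11, Theorem 2]. The law of the noise must not depend on $\theta$.

**Theorem 1 (Gumbel-Max; see [9, 10]).** *Let $a_1,\dots,a_N$ be real numbers, $Z=\sum_ie^{a_i}$, and $\xi_1,\dots,\xi_N$ independent Gumbel variables. Then $a_i+\xi_i$ is maximal at $i$ with probability $e^{a_i}/Z$. The maximum minus $\log Z$ is a Gumbel variable independent of the maximizer.*

One hidden unit storing all of $x$ therefore gives $q^*(G,0)\le2^n$, whereas representation needs only $2^{w+1}$ states. At fixed error, the correct exponent will be of the order of the geometric mean of these two exponents.

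## 3 Cloned Boltzmann Trees

We give every separator state $K$ clones. The score ignores which clone is used, but the noise does not. For $K=1$, Algorithm 1 runs on the ordinary DBT.

> **Algorithm 1: Sampling from a Cloned Boltzmann Tree**
>
> **Require:** a junction tree of $G$, a score $\theta=\sum_C\theta_C$ split over its bags, an integer $K$
>
> 1. For each separator $S$, create a variable $c_S\in[K]$. Append it to $S$ and to the two incident bags.
> 2. Turn each enlarged bag and separator into a hidden unit whose states are its configurations. Attach each visible unit to one bag containing it.
> 3. On each edge, give weight $0$ to consistent pairs of states and $-\infty$ to all others.
> 4. For each bag $C$ and each state $(x_C,c_C)$, draw an independent Gumbel variable $\xi_C(x_C,c_C)$. Add $\theta_C+\xi_C$ to the weights of one edge at $C$.
> 5. **Return** the visible part of the MAP state.

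The resulting noise is $\gamma(x)=\max_c\sum_C\xi_C(x_C,c_C)$. Let $\mathbb Q_\theta$ be the law of the output. Put

$$W=1/\tau_1+\dots+1/\tau_K,$$

where the $\tau_i$ are independent exponential variables with mean one.

### 3.1 The Upper Bound

**Theorem 2 (Clique Noise Acts as a Field on the Separators).** *Let $W_S(x_S)$ be independent copies of $W$, one for each separator and each of its visible configurations. Then*

$$\mathbb Q_\theta(x)=\mathbb E\left[\frac{\mathbb P_\theta(x)\prod_SW_S(x_S)}{\sum_y\mathbb P_\theta(y)\prod_SW_S(y_S)}\right].\tag{1}$$

*Proof.* Consider any junction tree on finite-valued variables $z$, with a score $\theta=\sum_C\theta_C$ and independent Gumbel noise on all bag configurations. We claim that the law of the maximizer is the expectation of the distribution proportional to $\exp(\theta(z)+\sum_S\xi_S(z_S))$, where the $\xi_S(z_S)$ are independent Gumbel variables.

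We use induction on the number of bags. For one bag, the claim is Theorem 1. Otherwise take a leaf bag $C$ with separator $S$. For each $z_S$, maximize $\theta_C+\xi_C$ over $z_{C\setminus S}$. By Theorem 1, the maximum is $\log Z_C(z_S)+\xi_S(z_S)$, where $Z_C=\sum_{z_{C\setminus S}}e^{\theta_C}$ and the $\xi_S(z_S)$ are independent Gumbel variables. The maximizers have laws $e^{\theta_C}/Z_C$ and are independent of $\xi_S$ and of the noise on all other bags.

Condition on $\xi_S$, absorb $\log Z_C+\xi_S$ into the neighboring bag, and apply the induction hypothesis. Multiplying by the conditional law $e^{\theta_C}/Z_C$ of the eliminated variables proves the claim.

Now take $z=(x,c)$ and sum over $c$. Each separator contributes the factor $\sum_{c_S}e^{\xi_S(x_S,c_S)}$, which is a copy of $W$. □

Although $W$ has infinite mean, one such field changes the averaged distribution only a little.

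**Lemma 1 (One Separator).** *Let $K\ge3$, let $\pi$ be a positive probability vector with entropy $H$, and let $W_j$ be independent copies of $W$. For every $i$,*

$$\mathbb E\,\frac{W_i}{\sum_j\pi_jW_j}\ \ge\ \left(1+\frac{H}{\log(K/2)}\right)^{-1}.$$

*Proof.* Put $\varphi(u)=\int_0^\infty e^{-y-u/y}dy$ and $\Lambda=-K\log\varphi$, so that $\mathbb Ee^{-uW}=e^{-\Lambda(u)}$. Then $\Lambda(0)=0$, and $\Lambda$ is increasing and concave. The substitution $y\mapsto u/y$ gives $\varphi''(u)=\varphi(u)/u$, hence $\Lambda''(u)\ge-K/u$. For $0<p\le1$ it follows that

$$\Lambda'(u)\le\Lambda'(pu)\le\Lambda'(u)+K\log(1/p).$$

Take $p=\pi_j$ in the right inequality, multiply by $\pi_j$, integrate over $[0,t]$ and sum over $j$. This gives $\sum_j\Lambda(\pi_jt)\le\Lambda(t)+KHt$. Using $1/v=\int_0^\infty e^{-tv}dt$, and Jensen's inequality in the last step,

$$\begin{aligned}\mathbb E\,\frac{W_i}{\sum_j\pi_jW_j}&=\int_0^\infty\Lambda'(\pi_it)\,e^{-\sum_j\Lambda(\pi_jt)}dt\ \ge\int_0^\infty\Lambda'(t)\,e^{-\Lambda(t)-KHt}dt\\&=\mathbb E\,\frac W{W+KH}\ \ge\ \frac1{1+H\,\mathbb E[K/W]}.\end{aligned}$$

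The quantity $K/W$ is the harmonic mean of the order statistics $\tau_{(1)}\le\dots\le\tau_{(K)}$. They satisfy $\mathbb E\tau_{(i)}=\sum_{j=0}^{i-1}1/(K-j)\le i/(K-i+1)$. Since the harmonic mean is concave and increasing,

$$\mathbb E[K/W]\le\frac K{\sum_{i=1}^K(K-i+1)/i}\le\frac1{\sum_{i=2}^K1/i}\le\frac1{\log(K/2)}.\qquad\square$$

From now on, let $1\le w<n$ and $0\le\epsilon\le1/32$, and put

$$\rho=\min\{n,\sqrt{nw/\epsilon}\},$$

where division by $\epsilon=0$ gives $+\infty$.

**Theorem 3 (Subexponentially Many States Suffice).** *Every graph $G$ on $n$ units with tree-width at most $w$ satisfies $q^*(G,\epsilon)\le2^{32\rho}$. Algorithm 1 attains this bound with $\mathbb Q_\theta(x)\ge e^{-\epsilon}\mathbb P_\theta(x)$ for all $x$ and $\theta$. In particular, $\mathrm{KL}[\mathbb P_\theta\|\mathbb Q_\theta]\le\epsilon$.*

*Proof.* The pointwise inequality implies both error bounds. If $\rho=n$, use a single bag. So assume $\rho^2=nw/\epsilon$.

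Insert the fields in (1) one separator at a time. Given the earlier fields, inserting $W_S$ multiplies the probability of $x$ by $W_S(x_S)/\sum_{y_S}\pi(y_S)W_S(y_S)$. Here $\pi$ is the current marginal on $S$, and its entropy is at most $|S|\log2$. Lemma 1 yields

$$\mathbb Q_\theta(x)\ \ge\ \mathbb P_\theta(x)\exp\left(-\frac{\sum_S|S|}{\log_2(K/2)}\right).\tag{2}$$

It remains to find a junction tree with few separators. By [8], $G$ has a rooted junction tree with at most $4n$ bags of size at most $w+1$, in which each bag has at most two children and adjacent bags differ in at most one vertex. We coarsen it by a standard marking argument.

Let $\ell=\lceil12\rho\rceil$. Working upward, mark a bag whenever it forms, together with the unmarked bags connected to it from below, a set of at least $\ell$ bags. This creates at most $4n/\ell$ marks. Close the marks under lowest common ancestors, which at most doubles their number. Each unmarked component now has fewer than $\ell$ bags and at most two marked neighbors. Merge each such component into one bag.

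The new tree has degree at most three and bags of size at most $w+\ell$. Each edge touches a marked bag, so there are at most $24n/\ell$ separators, each of size at most $2w$. Thus $\sum_S|S|\le4nw/\rho=4\epsilon\rho$.

Take $K=2^{\lceil4\rho\rceil+1}$. Then (2) gives the pointwise inequality. Each hidden unit has at most $2^{w+\ell}K^3\le2^{25\rho+7}\le2^{32\rho}$ states, because $1\le w\le\rho$. □

### 3.2 The Lower Bound

We construct two random models. The first has the larger partition function on average. Yet under any noise with few states, its perturbed maximum is hardly more likely to exceed a threshold than that of the second. Three lemmas prepare the argument.

Call a set of configurations *local* if it is defined by constraints that each involve one clique of $G$.

**Lemma 2 (Maxima Reveal Partition Functions).** *Let $\gamma$ be a sampler with error $\epsilon$. Let $A\cup\{o\}$ be local, and suppose that some clique $C$ has $x_C\ne o_C$ for all $x\in A$. For a score $\theta$, put*

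$$Z=\sum_{x\in A}e^{\theta(x)},\qquad M=\max_{x\in A}\,(\theta(x)+\gamma(x))-\gamma(o),$$

*with $\max\emptyset=-\infty$. Then $|\Pr(M>t)-Z/(Z+e^t)|\le\epsilon$ for every real $t$.*

*Proof.* Add $(t-\theta(o))\mathbf 1[x_C=o_C]$ to $\theta$, and subtract $\omega$ for each violated constraint. As $\omega\to\infty$, the probability of $A$ under the model tends to $Z/(Z+e^t)$. For each outcome of $\gamma$ and all large $\omega$, the maximizer lies in $A$ if $M>t$ and equals $o$ if $M<t$. Therefore

$$\Pr(M>t)-\epsilon\le Z/(Z+e^t)\le\Pr(M\ge t)+\epsilon.$$

Apply the right inequality at $t'>t$ and let $t'\downarrow t$. □

The next lemma is the usual centroid argument.

**Lemma 3 (Balanced Cuts).** *Let $T$ be a Boltzmann tree and $I$ a set of at least three visible units. All visible units can be divided into a left and a right side, each containing at least a third of $I$, such that every function with $q$ states on $T$ has the form*

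$$\max_{i\in[q]}\ \big(f_i(x_{\rm left})+g_i(x_{\rm right})\big).\tag{3}$$

*Proof.* Choose a vertex $v$ such that each component of $T-v$ contains at most half of $I$. Since $|I|\ge3$, the vertex $v$ is not a leaf, so it is hidden. If one component contains at least a third of $I$, make it the left side. Otherwise collect components until they first contain at least a third. In (3), $i$ is the state of $v$, and the other hidden units have been maximized out. □

We now define two random subsets of $[D]^{2s}$, for integers $D\ge2$ and $s\ge1$.

- A **fine box** fixes $s+1$ consecutive coordinates and leaves the others free. Each of the $sD^{s+1}$ choices has probability $1/(sD^{s+1})$. Its size is $D^{s-1}$.
- A **coarse box** fixes $s$ consecutive coordinates. Each of the $(s+1)D^s$ choices again has probability $1/(sD^{s+1})$. With the remaining probability, the box is empty.

A coarse box is nonempty with probability $(s+1)/(sD)\le1$, so its expected size is $(1+1/s)D^{s-1}$. The central observation is that a function with few states cannot exploit this extra factor $1+1/s$.

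**Lemma 4 (Sliding Windows).** *Write $u\in[D]^{2s}$ as $(y,z)$ with $y,z\in[D]^s$. Let*

$$U=\{(y,z):\ \max_{i\in[q]}\,(f_i(y)+g_i(z))>t\}.$$

*Then*

$$\Pr(\text{a coarse box meets }U)\le\Pr(\text{a fine box meets }U)+\frac q{sD^{s+1}}.$$

*Proof.* Let $V_j=\{(u_{j+1},\dots,u_{j+s}):u\in U\}$ for $0\le j\le s$, and let $E_j=\{(u_j,\dots,u_{j+s}):u\in U\}$ for $1\le j\le s$. The two probabilities are $\sum_j|V_j|/(sD^{s+1})$ and $\sum_j|E_j|/(sD^{s+1})$.

Form a graph on the disjoint union of the $V_j$. Each word of $E_j$ is an edge that joins its prefix in $V_{j-1}$ to its suffix in $V_j$. Every point $(y,z)\in U$ traces a path from $y\in V_0$ to $z\in V_s$, and these paths cover the graph.

Fix $i$, and let $y^*$ and $z^*$ maximize $f_i$ and $g_i$. If $f_i(y)+g_i(z)>t$, then $(y,z)$, $(y^*,z)$ and $(y^*,z^*)$ all lie in $U$. The first two paths share the vertex $z$, and the last two share $y^*$. So all points admitted by $i$ have their paths in one component.

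The graph thus has at most $q$ components. In any graph, the number of vertices minus the number of edges is at most the number of components. Hence $\sum_j|V_j|-\sum_j|E_j|\le q$. □

For $2\le k\le n/2$, let $G_{n,k}$ be the following chain. Group the units into $m=\lfloor n/k\rfloor$ *sites* of $k$ bits, and let any two consecutive sites form a clique. Leftover units are isolated. The tree-width is $2k-1$.

**Proposition 1 (Accumulating the Surplus).** *Let $r=\lceil k/4\rceil$ and $D=2^r$. Let $s,B,J$ be positive integers, and put $\kappa=J/(64sD)$ and $a=\kappa B/s$. Suppose that*

$$18sB\le m,\qquad(J+1)D\le2^k,\qquad\kappa\le1,\qquad32\epsilon\le a\le1.$$

*Then $q^*(G_{n,k},\epsilon)\ge D^s/(1024s)$.*

*Proof.* Let $\gamma$ be an $(\epsilon,q)$-sampler with tree $T$.

*Step 1: coordinates adapted to $T$.* Divide the first $18sB$ sites into $B$ consecutive blocks of $18s$ sites. All other units will be constrained to zero.

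For each block separately, apply Lemma 3 to its bits. If $N$ of its sites have at least $k/4$ bits on a given side, then $6sk\le Nk+(18s-N)k/4$, so $N\ge2s$. We can therefore pick $2s$ distinct *active* sites in the block, and $r$ *label bits* in each, such that $s$ of these sites have their label bits on the left and the other $s$ on the right. List the left ones first. In inactive sites, choose $r$ label bits arbitrarily.

Since $J+1\le2^{k-r}$, each site can encode the following symbols:

- pairs $(j,\lambda)$, where the *label* $\lambda\in[D]$ is stored in the label bits and the *lane* $j\in[J]$ is stored as a nonzero pattern of the other bits;
- two symbols $\bot$ and $*$, for which the other bits are zero.

*Step 2: the models.* Let $o$ have $\bot$ at every site of every block. Put $R=(1/\kappa-1)JD^{s-1}$. Suppose that a box $X_{bj}\subseteq[D]^{2s}$ is given for each block $b$ and lane $j$. Let $A$ consist of the configurations in which each block $b$ takes one of two forms:

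- all its sites use one lane $j$, the active labels form a point of $X_{bj}$, and the inactive labels equal $1$;
- all its sites show $*$. This form is allowed only if $R>0$.

Let $\theta$ add $\log R$ for each block that starts with $*$, and let $\theta=0$ if $R=0$. Boxes are product sets, so $A\cup\{o\}$ is defined by constraints on single sites and on consecutive pairs of sites. Lemma 2 applies, with the first site as $C$ and

$$Z=\prod_{b=1}^B\Big(R+\sum_{j=1}^J|X_{bj}|\Big).$$

Draw all boxes independently of each other and of $\gamma$. Put $e^t=(R+JD^{s-1})^B$ and $Y=Z/e^t$. If all boxes are fine, then $Y=1$. Averaging Lemma 2 over the boxes gives

$$\Pr_{\rm fine}(M>t)\le\frac12+\epsilon,\qquad\Pr_{\rm coarse}(M>t)\ge\mathbb E_{\rm coarse}\frac Y{1+Y}-\epsilon.\tag{4}$$

*Step 3: coarse boxes hardly raise the maximum.* Change the boxes from fine to coarse one at a time. When changing $X_{bj}$, condition on $\gamma$ and on all other boxes. Let $U$ be the set of points $u\in[D]^{2s}$ such that, with $X_{bj}=\{u\}$, some $x\in A$ uses lane $j$ in block $b$ and satisfies $\theta(x)+\gamma(x)>t+\gamma(o)$. Either $M>t$ holds regardless of $X_{bj}$, or it holds exactly when $X_{bj}$ meets $U$.

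We check that $U$ has the form required by Lemma 4. Take $X_{bj}=[D]^{2s}$. The configurations of $A$ that use lane $j$ in block $b$ form a local set. Obtain a score $\theta'$ from $\theta$ by subtracting $\omega$ for each violated constraint of this set. Choose $\omega$ so large that $\theta'+\gamma\le t+\gamma(o)$ outside the set.

By Definition 1, $\theta'+\gamma$ has the form (3) for the cut of block $b$. Maximizing over all bits other than the active label bits of block $b$ preserves this form, with $y$ on the left and $z$ on the right. The result exceeds $t+\gamma(o)$ exactly on $U$.

Applying Lemma 4 to each of the $BJ$ changes gives

$$\Pr_{\rm coarse}(M>t)\le\Pr_{\rm fine}(M>t)+\frac{BJq}{sD^{s+1}}.\tag{5}$$

*Step 4: coarse boxes raise the partition function.* With coarse boxes, $Y$ is the product of the independent factors $Y_b=1-\kappa+\kappa DN_b/J$. Here $N_b$ is binomial with $J$ trials and success probability $(s+1)/(sD)\le2/D$. Therefore

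$$\mathbb EY_b=1+\frac\kappa s,\qquad\operatorname{Var}Y_b\le\frac{2\kappa^2D}J=\frac\kappa{32s}.$$

So $\mu=\mathbb EY\ge1+a$, and $\operatorname{Var}(Y)/\mu^2\le e^{a/32}-1\le a/24$. Take expectations in the identity

$$\frac Y{1+Y}=\frac\mu{1+\mu}+\frac{Y-\mu}{(1+\mu)^2}-\frac{(Y-\mu)^2}{(1+\mu)^2(1+Y)}.$$

Since $a\le1$, we obtain

$$\mathbb E_{\rm coarse}\frac Y{1+Y}\ \ge\ \frac{1+a}{2+a}-\frac a{24}\ \ge\ \frac12+\frac a8.\tag{6}$$

Together, (4), (5) and (6) give $BJq/(sD^{s+1})\ge a/8-2\epsilon\ge a/16$. Hence $q\ge\kappa D^{s+1}/(16J)=D^s/(1024s)$. □

**Theorem 4 (The Exponent Is Optimal).**

*(a) If $4\log_2n\le w<n$, then $G=G_{n,\lceil w/2\rceil}$ has tree-width at most $w$ and satisfies $q^*(G,\epsilon)\ge2^{\rho/1152}$.*

*(b) The graph $G_{n,2}$ has tree-width three and satisfies $q^*(G_{n,2},\epsilon)\ge2^s/(1024s)$, where $s=\lfloor\min\{n,(n/\epsilon)^{1/3}\}/100\rfloor$, provided $s\ge1$.*

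*Proof.* (a) Write $k=\lceil w/2\rceil$ and $q=q^*(G,\epsilon)$. Then $2^{k/2}\ge n\ge km\ge n/2$. Choose

$$s=\Big\lfloor\tfrac1{36}\min\{m,\sqrt{m/\epsilon}\}\Big\rfloor,\qquad J=64sD,\qquad B=\max\{1,\lceil32\epsilon s\rceil\}.$$

Suppose first that $s\ge1$, which forces $n\ge36$ and $k\ge6$. Then $\kappa=1$ and $32\epsilon\le a\le1$. Moreover,

$$18sB\le576\epsilon s^2+18s\le m,\qquad(J+1)D\le65s\,2^{(k+3)/2}\le6m\,2^{k/2}\le2^k.$$

Since $1024s\le n^2\le2^k$, Proposition 1 gives $\log_2q\ge ks/4-k$. This inequality is trivially true for $s=0$ as well. Our choice of $s$ satisfies $ks\ge\rho/72-k$, and $5k/4\le w$. Hence

$$\log_2q\ge\rho/288-w.\tag{7}$$

A fooling-set argument removes the term $-w$. Apply Lemma 3 to the first two sites. Within them, choose tuples $y$ and $z$ of $\lceil2k/3\rceil$ bits on the left and on the right. Fix all other bits and an outcome of $\gamma$, and let $F=\gamma-\omega\mathbf 1[y\ne z]$. If one index $i$ attained the maximum (3) at two distinct points $(y,y)$ and $(y',y')$, then

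$$F(y,y')+F(y',y)\ge F(y,y)+F(y',y'),$$

which is false for large $\omega$. Thus $\log_2q\ge2k/3\ge w/3$. Adding three quarters of this inequality to one quarter of (7) proves (a).

(b) Take $k=2$, $D=2$, $J=1$ and $B=\max\{1,\lceil4096\epsilon s^2\rceil\}$. Then $(J+1)D=2^k$ and $\kappa=1/(128s)$, and $a=B/(128s^2)$ lies in $[32\epsilon,1]$. Also, $18sB\le73728\epsilon s^3+18s\le n/3\le m$. Proposition 1 applies. □

For $\epsilon=0$, part (b) says that exact sampling needs $2^{\Omega(n)}$ states, already for a Markov chain on four symbols.

### 3.3 Surplus States Are Necessary

Algorithm 1 both merges bags and clones states. Merging alone cannot achieve a subexponential bound, whatever the law of the noise.

**Theorem 5 (Plain Junction Trees Need Linear Bags).** *Let $\gamma$ be a sampler for $G_{n,2}$ with error at most $1/32$. Suppose that every outcome of $\gamma$ is a score on a fixed graph $G'$ of tree-width $w'$. Then $w'+1\ge\lfloor n/2\rfloor/8192$.*

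*Proof.* The graph $G'$ is $(w'+1)$-colorable. Hence the second bits of the $m$ sites contain a set $I$ that is independent in $G'$ and has $|I|\ge m/(w'+1)$. For $u\in\{0,1\}^I$, let $x^u$ equal $u$ on $I$, one on the first bit of every site, and zero elsewhere. Let $o$ be the zero configuration. No clique of $G'$ contains two vertices of $I$, so

$$\gamma(x^u)-\gamma(o)=\Delta_0+\sum_{i\in I}\Delta_iu_i$$

with random coefficients. The pair $\{o,x^u\}$ is local, and so is any pair of configurations differing in one bit. By Lemma 2 with $\theta=0$, the displayed sum and each $\Delta_i$, $i\in I$, lie in $(-t,t]$ with probability within $1/16$ of $\tanh(t/2)$.

In particular, $\Pr(|\Delta_i|<1/4)\le3/16$. By Markov's inequality, except with probability $3/8$, at least half of these coefficients have $|\Delta_i|\ge1/4$.

Now draw $u$ uniformly. Erdős' form of the Littlewood-Offord lemma [4] states that if $p$ coefficients have absolute value at least $1/4$, then the random subset sum lies in any given half-open interval of length $1/4$ with probability at most $2^{-p}\binom p{\lfloor p/2\rfloor}\le p^{-1/2}$. Covering $(-3,3]$ by $24$ such intervals gives

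$$\frac34\le\tanh\frac32-\frac1{16}\le\frac38+24\sqrt{2/|I|}.$$

Therefore $|I|\le8192$. □

## 4 A Worked Example

We ran no experiments, but Theorem 2 gives the bias of the smallest case in closed form. Take the chain $x_1-x_2-x_3$ with its two bags and $K=1$. Let $z\ne1$ be the odds of $x_2=1$ under $\mathbb P_\theta$. The ratio of the two field values has density $(1+v)^{-2}$, so

$$\mathbb Q_\theta(x_2=1)=\int_0^\infty\frac{zv}{1+zv}\,\frac{dv}{(1+v)^2}=\frac{z(z-1-\log z)}{(z-1)^2}.$$

A true probability of $0.9$ is thus sampled as about $0.816$. By (2), cloning reduces the error to at most $1/\log_2(K/2)$. This slow decay, summed over the separators, is the source of the square root in Theorem 3.

## 5 Conclusion

On a Boltzmann tree, sampling by Perturb-and-MAP needs far more hidden states than representation. For $w\ge4\log_2n$, a range that includes junction trees of polynomial size, the worst-case number is $2^{\Theta(\min\{n,\sqrt{nw/\epsilon}\})}$. Independent Gumbel noise on cloned states attains it, and neither dependent noise nor a different tree improves the exponent by more than a constant factor.

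These bounds are worst-case over the weights and do not measure the error on any particular trained model. They do show that a DBT which must be sampled both efficiently and faithfully needs a method that looks at its weights, such as ancestral sampling. One gap remains: for constant tree-width $w\ge3$ and fixed error, we have only placed the exponent between $n^{1/3}$ and $n^{1/2}$.
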